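# How Many Agents Make Kendall-Tau Nearest Neighbors Correct?

Claude

*Autonomous unpublished manuscript*

## Abstract

Liu, Wu, Liu and Xia showed that the Kendall-tau nearest neighbor algorithm is incorrect in a latent-space Plackett–Luce model. We ask whether a larger population removes the error. With $n$ agents and $m$ alternatives, we first show that in every dimension the nearest neighbor lies within $O(n^{-1/m}+m^{-1/2}\log^2 m)$ of the query. The unmodified algorithm is therefore consistent once $n$ grows faster than exponentially in $m$.

Next, for uniform alternatives on $[0,1]$ and small $n^{-1/m}$, we find the error up to constant factors, down to the level $m^{-1/2}\log^2 m$. The neighbor of a query at an interior point $a\ne 1/2$ is displaced toward the nearer endpoint by
$$n^{-\min\{2,\;e^{|1-2a|}\}/m}$$
times an explicit logarithmic factor. The exponent varies continuously with the position of the query. When it is below 2, the error is caused by a vanishing fraction of the alternatives, found at the bottom of the ranking.

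## 1 Introduction

This paper determines how large a population must be before similar rankings indicate similar agents. We use the model of Liu, Wu, Liu and Xia [1]. Agents and alternatives have latent positions, and an agent at $x$ draws a Plackett–Luce ranking in which an alternative at $y$ has weight $e^{-|x-y|}$. Given a query agent, the algorithm KT-kNN returns the agents whose rankings are closest to hers in Kendall-tau distance.

**The order of limits.** For uniform alternatives on $[0,1]$ and a query in $(0,1/4]$, the expected Kendall-tau distance is minimized by an agent at $0$ [1]. This describes KT-kNN when $m\to\infty$ first. If $n\to\infty$ first, some agent submits exactly the query's ranking. As in the argument of Cover and Hart [4], that agent is a sample from the posterior of the query's position, and so is close to it when $m$ is large. The two limits disagree. We ask how the algorithm passes from one to the other.

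**Super-exponentially many agents suffice.** Exact matches take $(m!)^{1-o(1)}$ agents. Theorem 3.1 shows that $n^{1/m}\to\infty$ is already enough, in any dimension.

**The exact bias on the line.** Let $0<a<1/2$, $\gamma=e^{1-2a}$ and $\varepsilon=n^{-1/m}$. Theorem 4.1 shows that the nearest neighbor lies at $a-\Theta(b(\varepsilon))$, where
$$
b(\varepsilon)=\begin{cases}\varepsilon^{\gamma}\log^{\gamma-1}(1/\varepsilon)&\gamma<2,\\ \varepsilon^2\log^2(1/\varepsilon)&\gamma=2,\\ \varepsilon^2&\gamma>2.\end{cases}\tag{1}
$$
This holds when $\varepsilon$ is below a constant and $b(\varepsilon)\ge m^{-1/2}\log^2m$. The transition occurs at $a=(1-\ln 2)/2\approx0.153$.

**Additional remarks**

*Sample complexity.* For every large constant $B$, a population of $B^m$ agents leaves a constant error. Error $\delta$ is reached at $n=(1/\delta)^{(1+o(1))m/\min\{\gamma,2\}}$, where $m\to\infty$ and then $\delta\to0$.

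*The parametric rate.* If $n=(m!)^{\beta}$ with $0<\beta<1/(2\min\{\gamma,2\})$, the error is $m^{-\beta\min\{\gamma,2\}+o(1)}$. It first reaches $m^{-1/2+o(1)}$ at a population between $(m!)^{1/4}$ and $(m!)^{1/2}$, depending on $a$.

## 2 Preliminaries

**Our model.** The $n$ agents and $m$ alternatives are drawn independently from $\mathcal D_X$ and $\mathcal D_Y$. Both distributions are *near-uniform* on $[0,1]^d$: their densities lie between positive constants. An additional query agent sits at a fixed interior point $a$.

An agent at $x$ gives each alternative $y$ an independent exponential clock of rate $u(x,y)=e^{-|x-y|}$ and ranks earlier clocks higher. This is the Plackett–Luce law in Equation (1) of [1]. We denote it by $P_x$.

**Our problem.** Let $\hat x$ be the position of the $\kappa$-th nearest agent in Kendall-tau distance, with ties broken by index. Let $\hat r$ be its Kendall-tau distance from the query. Put
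$$\varepsilon=(\kappa/n)^{1/m},\qquad \delta_m=m^{-1/2}\log^2m .$$
Positive constants $c,C$ may depend on $a,d,\mathcal D_X,\mathcal D_Y$ and may change between lines. "Whp" means with probability tending to one as $m\to\infty$, uniformly in $1\le\kappa\le n$.

### 2.1 Kendall-tau distance and the law of the neighbor

Label the alternatives $1,\dots,m$ **from the bottom** of the query's ranking. Encode any ranking by the permutation $\pi$, where $\pi(j)$ is the position of $j$ from the bottom. The query's ranking is then $\mathrm{id}$, and the Kendall-tau distance from it is the inversion number $\mathrm{inv}(\pi)$.

With $w_j=u(x,y_j)$, define
$$W_k(\pi)=\sum_{\pi(j)\le k}w_j,\qquad H(\pi)=-\sum_{k=1}^m\log\frac{W_k(\pi)}{W_k(\mathrm{id})},\qquad z_x(r)=\sum_{\mathrm{inv}(\pi)=r}e^{H(\pi)}.$$
Then $P_x(\pi)=\prod_jw_j/\prod_kW_k(\pi)=P_x(\mathrm{id})e^{H(\pi)}$.

Condition on the alternatives, the query's ranking and all $n$ Kendall-tau distances. The law of $\hat x$ is then proportional to $e^{\Psi(x)}\mathcal D_X(dx)$, where
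$$\Psi(x)=\log\frac{P_x(\mathrm{id})}{P_a(\mathrm{id})}+\log\frac{z_x(\hat r)}{z_a(\hat r)}.$$
Both terms are $Cm$-Lipschitz. Comparing with a ball of radius $1/m$ around a maximizer shows that whp
$$\Psi(\hat x)\ge\max_x\Psi(x)-C\log m.\tag{2}$$

**Lemma 2.1.** *Whp, $c\varepsilon m^2-m\le\hat r\le C\varepsilon m^2$, and for all $x$,*
$$-Cm|x-a|^2-C\log m\le\log\frac{P_x(\mathrm{id})}{P_a(\mathrm{id})}\le-cm|x-a|^2+C\log m .$$

The proof is in Appendix A.

*Inversion codes.* Let
$$G_j=\#\{i<j:\pi(i)>\pi(j)\},\qquad B_j=\#\{i>j:\pi(i)<\pi(j)\}.$$
The maps $\pi\mapsto G$ and $\pi\mapsto B$ are bijections onto $\prod_j\{0,\dots,j-1\}$ and $\prod_j\{0,\dots,m-j\}$. Each code sums to $\mathrm{inv}(\pi)$, and $\pi(j)=j-G_j+B_j$.

*Crossings.* For a cut $k$ and a function $g$ on the latent space, put
$$\chi_{jk}=\mathbf 1[\pi(j)\le k]-\mathbf 1[j\le k],\qquad N_k=\sum_j|\chi_{jk}|,\qquad \Delta_k[g]=\sum_jg(y_j)\chi_{jk}.$$
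Since $\sum_j\chi_{jk}=0$, adding a constant to $g$ does not change $\Delta_k[g]$.

## 3 Correctness of KT-kNN with many agents

**Theorem 3.1.** *In every dimension, whp $|\hat x-a|\le C(\varepsilon+\delta_m)$.*

*Intuition.* The first term of $\Psi$ has curvature of order $m$. The error should therefore be the slope of $\log z_x$ divided by $m$. A ranking at distance $r$ moves each alternative about $r/m\approx\varepsilon m$ places. This can change $W_k$ by a constant factor only for $k=O(\varepsilon m)$, which suggests a slope of order at most $\varepsilon m$.

### Step 1: Relaxing the distance constraint

An *environment* is a sequence of pairs $(w_j,v_j)\in[e^{-\sqrt d},1]\times[-1,1]$. Define $H$ as above, and
$$L_k(\pi)=\sum_{\pi(j)\le k}v_j,\qquad V(\pi)=\sum_k\left(\frac{L_k(\pi)}{W_k(\pi)}-\frac{L_k(\mathrm{id})}{W_k(\mathrm{id})}\right).$$
If $w_j=u(x,y_j)$ and $v_j=-\partial_{\mathbf e}u(x,y_j)$, where the derivative is in $x$ along a unit vector $\mathbf e$, then $V=\partial_{\mathbf e}H$. Because $\sum_kN_k=\sum_j|\pi(j)-j|\le2\,\mathrm{inv}(\pi)$, we always have
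$$|V(\pi)|\le C\sum_k\min\{1,N_k/k\}\le C\sqrt{\mathrm{inv}(\pi)}.\tag{3}$$

Call an integer $r$ *admissible* if $m\log^4m\le r\le\varepsilon_1m^2$, where $\varepsilon_1$ is a small constant. Choose $\ell$ so that the Mallows measure $\mu(\pi)\propto e^{-\mathrm{inv}(\pi)/\ell}$ has mean inversion number $r$. Under $\mu$, the $G_j$ are independent truncated geometric variables, and their means give $r/m\le\ell\le2r/m$.

For constants $0<\alpha_-\le1\le\alpha_+$, let
$$\Phi(r')=\exp\Big(\frac{\alpha_-(r-r')_+-\alpha_+(r'-r)_+}{\ell}\Big),\qquad Q(\pi)=\frac{\Phi(\mathrm{inv}(\pi))\,e^{H(\pi)+tV(\pi)}}{Z_t},$$
where $Z_t$ is the normalizing constant. Write $\langle\cdot\rangle$ for expectation under $Q$, and $\|\cdot\|_2,\|\cdot\|_4$ for norms under $Q$.

The following lemmas hold uniformly over admissible $r$, all environments, and $|t|$ below a constant. The first two are proved in Appendix B.

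**Lemma 3.2.** *For suitable $\alpha_\pm$, we have $z_x(r)\le Z_0\le Cm^2z_x(r)$.*

**Lemma 3.3.** *For all $j$ and $h>0$,*
$$Q(|\pi(j)-j|\ge h)\le Ce^{-ch/\ell},\qquad Q(\pi(j)\le h)\le C(h/\ell)^c.$$
*The same bounds hold for $\mu$.*

Write $J=\max\{j,\ell\}$. Lemma 3.3 gives
$$\|\chi_{jk}\|_4\le Ce^{-c|j-k|/\ell},\qquad\|N_k\|_4\le C\ell,\qquad\|\log(\pi(j)/J)\|_4\le C\ell/J.\tag{4}$$
For the last bound with $j>\ell$, treat the event $\pi(j)<j/2$ by Cauchy–Schwarz, using both parts of the lemma.

**Lemma 3.4.** *Changing one pair $(w_j,v_j)$ changes the expectation of a fixed function $F(\pi)$ by at most $C(\ell/J)\sup\|F\|_2$. The supremum is over the values of that pair.*

**Proof.** Move the pair along a segment with velocity $(\dot w,\dot v)$. The derivative of $\langle F\rangle$ is the covariance of $F$ with the derivative of $H+tV$. Up to a term independent of $\pi$, the latter derivative is
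$$\sum_k\big(\mathbf 1[k\ge J]-\mathbf 1[k\ge\pi(j)]\big)\psi_k(\pi)\;-\;\sum_{k\ge J}\big(\psi_k(\pi)-\psi_k(\mathrm{id})\big),\tag{5}$$
where
$$\psi_k=\frac{\dot w-t\dot v}{W_k}+\frac{t\dot wL_k}{W_k^2}.$$
We have $|\psi_k|\le C/k$. With $\Delta_k[w]=W_k(\pi)-W_k(\mathrm{id})$, we also have
$$|\psi_k(\pi)-\psi_k(\mathrm{id})|\le C\big(|\Delta_k[w]|+|t|N_k\big)/k^2.\tag{6}$$
By (4), both sums in (5) have $L^2$ norm at most $C\ell/J$. $\Box$

### Step 2: Making the alternatives independent

Write $U(y)=u(a,y)$. For $\omega\in(0,1]$, define $\theta=\theta(\omega)$ by $\int e^{-\theta U}d\mathcal D_Y=\omega$, and put
$$A(\omega)=\int Ue^{-\theta U}d\mathcal D_Y\asymp\omega,\qquad d\nu^\omega=\frac{Ue^{-\theta U}}{A(\omega)}\,d\mathcal D_Y .$$
Thus $\nu^\omega$ is the law of an alternative whose query clock equals $\theta(\omega)$. Since $\theta'=-1/A$,
$$\frac{d}{d\omega}\nu^\omega(g)=\frac{\mathrm{Cov}_{\nu^\omega}(g,U)}{A(\omega)},\qquad\int_0^\omega\nu^{\omega'}(g)\,d\omega'=\int ge^{-\theta U}d\mathcal D_Y.\tag{7}$$

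Given the query's clocks, the $y_j$ are independent with laws $\nu^{\omega_{(j)}}$, where the $\omega_{(j)}$ are uniform order statistics. Let $\nu_j=\nu^{j/m}$. By (7), the total variation distance from $\nu^{\omega_{(j)}}$ to $\nu_j$ is at most $C|m\omega_{(j)}/j-1|$, which has mean $O(j^{-1/2})$.

We can therefore couple the true sequence with an *independent model* $y_j\sim\nu_j$ so that the expected number of disagreements is $O(\sqrt m)$. From now on, $\mathbb E$ refers to the independent model, with $w_j=w(y_j)$ and $v_j=v(y_j)$ for fixed functions $w,v$.

### Step 3: Bounding the mean slope

Let $p:(0,1]\to(0,1]$ be nondecreasing, with $p(\omega)/\omega^2$ nonincreasing, and suppose that $\nu^\omega(|v|)\le Cp(\omega)$. The choice $p\equiv1$ is always allowed. Write $p_k=p(k/m)$ and
$$M=\ell p_\ell+\sum_{\ell<k\le m}p_k\ell^2/k^2 .$$

**Proposition 3.5.** $|\mathbb E\langle V\rangle|\le C(M+\sqrt m)$.

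**Proof.** Let $D_k$ be the contribution of cut $k$ to $\mathbb E\langle V\rangle$.

*Case 1: $k\le\ell$.* The two bounds of Lemma 3.3 give $Q(\pi(j)\le k)\le C(k/\ell)^ce^{-cj/\ell}$. Summing against $\nu_j(|v|)$ yields
$$|D_k|\le Cp_\ell(k/\ell)^{c-1}.\tag{8}$$

*Case 2: $k\ge\eta\ell$, for any fixed $\eta>0$.* Put
$$\bar W_k=\mathbb EW_k(\mathrm{id}),\qquad\lambda_k=\mathbb EL_k(\mathrm{id})/\bar W_k=O(p_k),\qquad g_k=v-\lambda_kw .$$
The sums $W_k(\mathrm{id})$ and $L_k(\mathrm{id})$ have variance at most $k$. The identity
$$\frac{L+\Delta L}{W+\Delta W}-\frac LW=\frac{\Delta L-(L/W)\Delta W}{W+\Delta W}$$
then gives
$$D_k=S_k+O\Big(\frac{\mathbb E\langle|\Delta_k[g_k]|\,|\Delta_k[w]|\rangle}{k^2}\Big)+O(k^{-1/2}),\qquad S_k:=\frac{\mathbb E\langle\Delta_k[g_k]\rangle}{\bar W_k}.\tag{9}$$
We have $\nu_j(|g_k|)\le Cp_{j\vee k}\le Cp_k(1+|j-k|/\ell)^2$. By (4), the middle term of (9) is $O(p_k\ell^2/k^2)$.

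For the main term, let $\varphi_j(y)=\mathbb E[\langle\chi_{jk}\rangle\mid y_j=y]$. Since $\sum_j\nu_j(\varphi_j)=0$,
$$\mathbb E\langle\Delta_k[g_k]\rangle=\sum_j\big(\nu_j(g_k)-\nu_k(g_k)\big)\nu_j(\varphi_j)+\sum_j\mathrm{Cov}_{\nu_j}(g_k,\varphi_j).\tag{10}$$
By (7) and the trivial bound,
$$|\nu_j(g_k)-\nu_k(g_k)|\le Cp_{j\vee k}\min\{1,|\log(j/k)|\}\le Cp_{j\vee k}|j-k|/k.$$
By Lemma 3.4, $\varphi_j$ oscillates by at most $C(\ell/k)e^{-c|j-k|/\ell}$. Each summand in (10) is therefore at most
$$Cp_k(\ell/k)e^{-c|j-k|/\ell}\tag{11}$$
in absolute value. Hence $|S_k|\le Cp_k\ell^2/k^2$. Summing over $k$ finishes the proof. $\Box$

The same argument with $w$ in place of $g_k$ and $p\equiv 1$ gives
$$|\mathbb E\langle\Delta_k[w]\rangle|\le C\ell^2/k\qquad(k\ge\ell).\tag{12}$$

### Step 4: Returning to the true model

Fix a $1/m$-net of the cube with $O(m^d)$ points. Put $t_m=\log^{-1/4}m$.

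**Lemma 3.6.** *There is $\zeta_m=o(m\delta_m)$ such that the following holds whp, for all admissible $r$ and all net points $x=a+h\mathbf e$ with $h>0$. If $V=\partial_{\mathbf e}H$ satisfies $\beta_-\le\mathbb E\langle V\rangle\le\beta_+$ on the segment $[a,x]$ for all $|t|\le t_m$, then*
$$(\beta_--\zeta_m)h-C\log m\le\log\frac{z_x(r)}{z_a(r)}\le(\beta_++\zeta_m)h+C\log m.$$

**Proof.** Changing one $y_j$ changes $\log Z_t$ by at most $C\log m$. McDiarmid's inequality [12] bounds the probability of a deviation $s$ in the independent model by $2\exp(-cs^2/(m\log^2m))$. So at any given point of the segment, the three values $\log Z_0,\log Z_{\pm t_m}$ lie within $C\sqrt m\log^{3/2}m$ of their means, except with probability $m^{-d-5}$.

By Fubini, Markov and a union bound, whp the exceptional points have length at most $1/m$, for every segment and every $r$. Whp the coupling has at most $\sqrt{m\log m}$ disagreements. The same estimates then hold for the true alternatives.

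The function $\log Z_t$ is convex in $t$ with derivative $\langle V\rangle$. Thus
$$\frac{\log Z_0-\log Z_{-t_m}}{t_m}\le\langle V\rangle_{t=0}\le\frac{\log Z_{t_m}-\log Z_0}{t_m}.$$
At nonexceptional points, $\partial_{\mathbf e}\log Z_0=\langle V\rangle_{t=0}$ therefore lies within $\zeta_m=C\sqrt m\log^{7/4}m$ of $[\beta_-,\beta_+]$. At the other points it is $O(m)$. Integrate and apply Lemma 3.2. $\Box$

**Proof of Theorem 3.1.** We may assume that $\varepsilon$ is small. If $\hat r$ is admissible, use Proposition 3.5 with $p\equiv1$, so that $M\le C\varepsilon m$, and apply Lemma 3.6. If $\hat r<m\log^4m$, use (3). In both cases, Lemma 2.1 and Lipschitz continuity give, for all $x$,
$$\Psi(x)\le-cm|x-a|^2+Cm(\varepsilon+\delta_m)|x-a|+C\log m .$$
Since $\Psi(a)=0$, the theorem follows from (2). $\Box$

## 4 The exact bias of KT-kNN on the line

In this section $d=1$, $\mathcal D_Y$ is uniform, and $0<a<1/2$. The case $a>1/2$ follows by reflection. Put
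$$u_0=U(0)=e^{-a},\qquad u_1=U(1)=e^{a-1},\qquad\gamma=u_0/u_1,$$
and define $b$ by (1).

**Theorem 4.1.** *There is $\varepsilon_0>0$ such that for $\varepsilon\le\varepsilon_0$, whp $|\hat x-a|\le C(b(\varepsilon)+\delta_m)$. If also $b(\varepsilon)\ge\delta_m$, then whp*
$$c\,b(\varepsilon)\le a-\hat x\le C\,b(\varepsilon).$$

*Intuition.* Moving an agent changes the weight of the alternatives on her left relative to those on her right. The last $\varepsilon m$ places of the query's ranking consist mostly of alternatives near $1$. Only about $\varepsilon^\gamma m$ of them come from the left. Each of these contributes a constant to the slope of $\log z_x$, while the middle of the ranking contributes about $\varepsilon^2m$ in total.

The difficulty is that the two sums in (10) have the same order and opposite signs. Mixing pushes left alternatives down, and their larger weight pulls them up. We show that the second effect is stronger.

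Take
$$w(y)=u(x,y),\qquad v(y)=w(y)\mathbf 1[y<x],\qquad p(\omega)=\big(\omega\log(e/\omega)\big)^{\gamma-1}.$$
Then $\partial_xH=2V$, so Lemma 3.6 applies with $\pm2V$ in place of $V$. Direct summation gives $M\asymp m\,b(\ell/m)$. Also define
$$\lambda(\omega)=\nu^\omega(y<a),\qquad\Sigma(\omega)=\mathrm{Cov}_{\nu^\omega}\big(U\cdot(\mathbf 1[y<a]-\lambda(\omega)),\,U\big).$$

**Lemma 4.2.**

1. *We have $\lambda\asymp p$ on $(0,1]$, and $\lambda(\omega)/p(\omega)\to1$ as $\omega\to0$. For $|x-a|\le a$, the $\nu^\omega$-mass between $a$ and $x$ is at most $C|x-a|p(\omega)$.*
2. *As $\omega\to0$, the law $\nu^\omega$ concentrates at $1$, and $\nu^\omega(\cdot\mid y<a)$ concentrates at $0$.*
3. *We have $\Sigma\ge cp$ on $(0,1]$.*

The lemmas of this section are proved in Appendix C. By part 1, Proposition 3.5 applies with this $p$ whenever $|x-a|\le a$.

**Proposition 4.3.** *If $\ell/m$, $|x-a|$, $|t|$ and $\sqrt m/M$ are below a suitable constant, then $\mathbb E\langle V\rangle\le-cM$.*

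**Proof of Theorem 4.1.** By Theorem 3.1, whp $\hat x$ lies in the neighborhood of $a$ required by both propositions. Repeating the proof of that theorem with the present $p$ gives the upper bound.

Now suppose $b=b(\varepsilon)\ge\delta_m$. By Lemma 2.1, $\hat r$ is admissible, $\ell/m\asymp\varepsilon$ and $M\asymp mb$. Lemma 2.1, Lemma 3.6 and the two propositions give, in that neighborhood,
$$\Psi(a-h)\ge cmbh-Cmh^2-C\log m\quad\text{for }h\ge0,$$
$$\Psi(a-h)\le Cmb\,h_++C\log m\quad\text{for either sign of }h.$$
Since $mb^2\ge\log^4m$, the first bound gives $\max\Psi\ge cmb^2$. The second bound and (2) then force $a-\hat x\ge cb$. $\Box$

### The sign of the slope

To prove Proposition 4.3, it suffices to show $\limsup\mathbb E\langle V\rangle/M<0$ along every sequence with
$$\ell/m\to0,\qquad x\to a,\qquad t\to0,\qquad M/\sqrt m\to\infty .$$
Fix such a sequence. Since $M\le C\ell$, we have $\sqrt m=o(\ell)$.

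**Lemma 4.4.** *Uniformly in $k$, $\mathbb E\langle\Delta_k[w]^2\rangle=o(\ell^2)$. This remains true, uniformly, if any one pair $(w_j,v_j)$ is frozen at an arbitrary value.*

**Lemma 4.5.** *There is a deterministic set $\mathcal E$ of $o(\ell)$ indices with the following property. For $j\notin\mathcal E$, these weak limits of $Q$-laws hold in probability over the environment.*

1. *If $j/\ell\to s\in(0,\infty)$, then $\pi(j)/\ell$ converges to the law with distribution function $\sigma\mapsto\frac{e^\sigma-1}{e^s+e^\sigma-1}$ on $(0,\infty)$. Its density is*
$$\rho(s,\sigma)=\frac{e^{s+\sigma}}{(e^s+e^\sigma-1)^2}.$$
2. *If $j/\ell\to\infty$ and $(m-j)/\ell\to\infty$, then $(\pi(j)-j)/\ell$ converges to a standard logistic variable $\xi$.*

**Proof of Proposition 4.3.** In the middle term of (9), bound $|\Delta_k[g_k]|$ by $\sum_j|g_k(y_j)||\chi_{jk}|$. Condition on $y_j$ and apply Cauchy–Schwarz. By Lemma 4.4, that term is $o(p_k\ell^2/k^2)$ uniformly. Hence
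$$\mathbb E\langle V\rangle=\sum_{k\le\ell}D_k+\sum_{k>\ell}S_k+o(M).\tag{13}$$
In the sums over $j$ below, (4) and (11) justify dominated convergence. They also show that the indices in $\mathcal E$ are negligible.

*Case 1: $\gamma<2$.* Here $M\asymp\ell p_\ell$. Let $k/\ell\to\tau\in(0,\infty)$. We have $\bar W_k\sim ku_1$ and $k^{-1/2}=o(p_\ell)$. By (9) and Lemma 4.4, both $D_k$ and $S_k$ equal
$$\frac1{ku_1}\sum_j\nu_j(v\varphi_j)+o(p_\ell).$$

Take $j\notin\mathcal E$ with $j/\ell\to s\in(0,\infty)$ and $s\ne\tau$. Put $f(s)=s^{\gamma-1}$. By Lemma 4.2, $\nu_j(v)\sim u_0p_\ell f(s)$, and the normalized measure $v\,d\nu_j$ concentrates at $0$. We therefore need the limit of $\varphi_j(y)$ when $y\to0$.

Let $Q'$ be obtained from $Q$ by replacing $y_j$ with such a $y$. The weight changes by $\dot w$, which tends to $u_0-u_1$ in probability. Integrate (5) along this change. Fix $\eta>0$ and restrict to the event $\eta\le\pi(j)/\ell\le1/\eta$.

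The first sum in (5) then involves only cuts $k'\asymp\ell$. For these, $W_{k'}(\pi)/k'\to u_1$ in mean, by Lemmas 4.2 and 4.4. The second sum tends to zero in mean, by (6) and Lemma 4.4. Here we use that $W_{k'}$ and $\Delta_{k'}[w]$ change by at most $1$ along the path. On this event, therefore,
$$\log\frac{Q'(\pi)}{Q(\pi)}=\text{const}+(\gamma-1)\log\frac{\pi(j)}\ell+o(1),$$
where the constant does not depend on $\pi$.

The error tends to zero in probability under both $Q$ and $Q'$, because Lemma 4.4 allows a frozen pair. By Lemma 3.3, both measures give the event probability at least $1-C\eta^c$. Apply Lemma 4.5 and then let $\eta\to0$. Under $Q'$, the limiting density of $\pi(j)/\ell$ is
$$\frac{\rho(s,\sigma)f(\sigma)}{\bar f(s)},\qquad\bar f(s)=\int_0^\infty\rho(s,\sigma)f(\sigma)\,d\sigma .$$

It follows that $D_k/p_\ell$ and $S_k/p_\ell$ converge to $\gamma\,I(\tau)/\tau$, where
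$$
\begin{aligned}
I(\tau)&=\int_0^\infty f(s)\left(\int_0^\tau\frac{\rho(s,\sigma)f(\sigma)}{\bar f(s)}d\sigma-\mathbf 1[s\le\tau]\right)ds\\
&=\iint_{0<\sigma<\tau<s}\rho(s,\sigma)f(s)f(\sigma)\left(\frac1{\bar f(s)}-\frac1{\bar f(\sigma)}\right)d\sigma\,ds .
\end{aligned}
$$
The second line uses the symmetry of $\rho$. The distribution function in Lemma 4.5 is strictly decreasing in $s$, and $f$ is strictly increasing. So $\bar f$ is strictly increasing, and $I(\tau)<0$ for every $\tau$.

By (8) and (11), the summands in (13), divided by $p_\ell$, are dominated by $C\tau^{c-1}$ for $\tau\le1$ and by $C\tau^{\gamma-3}$ for $\tau>1$. Hence
$$\frac{\mathbb E\langle V\rangle}{\ell p_\ell}\longrightarrow\gamma\int_0^\infty\frac{I(\tau)}\tau\,d\tau<0 .$$

*Case 2: $\gamma\ge2$.* Let $K\to\infty$ slowly enough that the cuts $k\le K\ell$ and $k\ge m-K\ell$ contribute $o(M)$, both to (13) and to $M$. This is possible by (8), (11) and the formula for $p$.

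Take any sequence of the remaining cuts and put $\omega=k/m$. Approximating the integral in (7) by a sum gives $\bar W_k\sim mA(\omega)$ and $\lambda_k=\lambda(\omega)+o(p_k)$. If $\omega'/\omega\to1$, then $d\nu^{\omega'}/d\nu^\omega\to1$ uniformly. Consequently,
$$\mathrm{Cov}_{\nu^{\omega'}}(g_k,U)=\Sigma(\omega)+o(p_k),\qquad\mathrm{Cov}_{\nu^{\omega'}}(g_k,w)=\Sigma(\omega)+o(p_k).$$

Take $j\notin\mathcal E$ with $(k-j)/\ell\to s\in\mathbb R\setminus\{0\}$. By (7) and Lemma 4.5,
$$\nu_j(g_k)-\nu_k(g_k)=-\frac{\ell}{\bar W_k}\big(s\Sigma(\omega)+o(p_k)\big),\qquad\nu_j(\varphi_j)\to\Pr[\xi\le s]-\mathbf 1[s\ge0].$$
Integrate over $s$ and use that $\xi$ has mean zero. The first sum in (10) equals
$$\frac{\ell^2}{\bar W_k}\Big(\tfrac12\mathrm{Var}(\xi)\,\Sigma(\omega)+o(p_k)\Big).$$

For the second sum, vary the pair $(w_j,v_j)$. By Lemma 3.4, this changes $Q$ by $O(\ell/k)=o(1)$ in total variation, so the logistic limit persists. For $k'=k+O(\ell)$ we have $W_{k'}(\pi)/\bar W_k\to1$ in mean. By (4), (6) and Lemma 4.4, expression (5) thus equals $\dot w(\pi(j)-j)/\bar W_k$, up to an error whose mean absolute value is $o(\ell/k)$. Uniformly in $y,y'$,
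$$\varphi_j(y)-\varphi_j(y')=\frac\ell{\bar W_k}\Big((w(y)-w(y'))\,\mathrm{Cov}(\mathbf 1[\xi\le s],\xi)+o(1)\Big).$$
Since $\int\mathrm{Cov}(\mathbf 1[\xi\le s],\xi)\,ds=-\mathrm{Var}(\xi)$, the second sum in (10) equals
$$-\frac{\ell^2}{\bar W_k}\Big(\mathrm{Var}(\xi)\,\Sigma(\omega)+o(p_k)\Big).$$

To leading order, the second sum is minus twice the first. Lemma 4.2(3) now gives $S_k\le-cp_k\ell^2/k^2$ eventually, uniformly over the remaining cuts. Summing in (13) completes the proof. $\Box$

## 5 Additional related work

**Neighbors from rankings.** Katz-Samuels and Scott [3] prove consistency of a nearest-neighbor method for deterministic preferences. Liu et al. [1, 2] show that KT-kNN fails under Plackett–Luce noise and replace it with a method that uses other agents' rankings. The negative result in [1] concerns the expected distance. Our theorems describe the realized neighbor as a function of both $n$ and $m$.

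**Lossy compression.** The population can be viewed as a random codebook, and the neighbor as the codeword selected for the query. Zamir and Rose [5] study how such selection changes a codeword's type. Harrison and Kontoyiannis [6] study the parameter that maximizes the probability of a distortion ball, and (2) is a version of that idea. Wang, Mazumdar and Wornell [7] give rate–distortion bounds for Kendall-tau distance, which correspond to the radius estimate in Lemma 2.1. We know of no earlier result giving the rate (1).

**Random permutations.** For the Mallows measure itself, exponential displacement bounds appear in [8]. The density $\rho$ is a corner limit of Starr's permuton [9], and logistic limits appear in [10]. We need these facts after tilting by Plackett–Luce weights. The laws $\nu^\omega$ correspond to the Luce permuton of Borga, Chatterjee and Diaconis [11]. Resampling one coordinate, and bounding a derivative through a convex free energy, are standard techniques in spin glass theory.

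## 6 Concluding remarks

KT-kNN becomes consistent with super-exponentially many agents. On the line, its remaining error points away from the center. The decay exponent is the ratio of the query's utilities for the two extreme alternatives, capped at 2.

**Generalization.** Theorem 3.1 holds in every dimension. Letting $a\to1/2$ in Theorem 4.1 shows that its exponent of $\varepsilon$ cannot be improved for all queries on the line. We have not determined the exact bias for $d\ge2$.

**Limitation.** Theorem 4.1 excludes the midpoint and the endpoints, and it does not describe small exponential populations with $\varepsilon>\varepsilon_0$. Our guarantees say that returned agents are close to the query. They do not say that every close agent is returned. Finally, the results are asymptotic in $m$, and the populations they require are far beyond practical sizes.

## A Missing proof for the preliminaries

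**Proof of Lemma 2.1.** *Radius.* For $0\le r\le m^2$, counting codes gives
$$\Big(\frac r{em}\Big)^m\le\prod_j\min\Big\{j,\frac rm\Big\}\le\#\{\pi:\mathrm{inv}(\pi)\le r\}\le\Big(e\big(1+\frac rm\big)\Big)^m.\tag{14}$$
Every ranking has probability between $(c/m)^m$ and $(C/m)^m$. Given the alternatives and the query's ranking, the number of agents within distance $r$ is binomial. Its mean lies between $n(cr/m^2)^m$ and $n(C(r+m)/m^2)^m$. Choose $r$ to make the mean at most $2^{-m}\kappa$ or at least $2^m\kappa$, and apply Markov's or Chebyshev's inequality. If the required $r$ falls outside $[0,m^2]$, the corresponding bound is trivial.

*Likelihood.* Let $\mathcal L_x$ be the likelihood ratio in the statement. Revealing the query's clocks can only increase its negative moments. For two exponential laws with rate ratio $\varrho$, the moment of order $-s$ is $\varrho^{-s}/(1+s-s\varrho)$. For a small constant $s>0$, this is at most $1+C(\varrho-1)^2$. Thus $\mathcal L_x^{-s}$ has mean at most $e^{Cm|x-a|^2}$.

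For the other direction, keep only the alternatives and the comparisons within $\lfloor m/2\rfloor$ disjoint pairs, chosen before relabeling. This can only increase the mean of $\mathcal L_x^{1/2}$. The comparisons are independent and have bounded log-odds. Hence that mean is at most $\exp(-cm\,\mathrm{Var}_{\mathcal D_Y}(g_x))$, where $g_x(y)=|x-y|-|a-y|$.

For $x\ne a$, the function $g_x$ is continuous and nonconstant. As $x\to a$ with limiting direction $\mathbf e$, the bounded functions $g_x/|x-a|$ converge to $-\mathbf e\cdot(y-a)/|y-a|$. This limit is nonconstant because $a$ is interior. Compactness gives $\mathrm{Var}(g_x)\ge c|x-a|^2$.

Apply Markov's inequality to both moments on a $1/m$-net. The bounds extend to all $x$ because $\log\mathcal L_x$ is $2m$-Lipschitz. $\Box$

## B Missing proofs for the relaxed measure

Changing $G_j$ alone preserves three things: the positions of all $i>j$, the set $\pi(\{1,\dots,j\})$, and the relative order of $1,\dots,j-1$. The position $\pi(j)$ is the $(G_j+1)$-th largest element of that set.

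Suppose the change moves $j$ between positions $k_1<k_2$. The set of the lowest $k$ alternatives then changes by one exchange if $k_1\le k<k_2$, and is otherwise unchanged. Therefore
$$H+tV\text{ changes by at most }C\log(k_2/k_1).\tag{15}$$
The same holds for $B_j$, where $\pi(j)$ is the $(B_j+1)$-th smallest element of $\pi(\{j,\dots,m\})$.

### B.1 Proof of Lemma 3.2

Write $z=z_x$. It suffices to show $z(r')\Phi(r')\le Cz(r)$ for every $r'$.

By (15), changing $G_i$ within $[0,m/4]$ for some $i>m/2$ changes $H$ by at most a constant $C_1$. If $\varepsilon_1$ is small, a code with sum at most $2r$ has at most $m/8$ entries above $m/8$.

*Case 1: $r'<r$.* Let $1\le h\le\min\{m/8,r-r'\}$ be an integer. Every code with sum $r'$ has at least $m/4$ indices $i>m/2$ with $G_i\le m/8$. Add $h$ to one of these entries. Each resulting code arises at most $\min\{m,r/h\}$ times, so
$$z(r')\le4e^{C_1}\min\{1,\ell/h\}\,z(r'+h).$$
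Iterate with $h=\lceil4e^{C_1+1}\ell\rceil$, using one shorter step at the end. This gives $z(r')\le Ce^{-c(r-r')/\ell}z(r)$.

*Case 2: $r<r'\le2r$.* The counts of permutations by inversion number are symmetric and unimodal, being a convolution of uniform sequences. By (14), at least $(c\ell)^m$ codes have any given sum in $[r,2r]$.

At most $(C\ell)^m(2\eta)^{m/8}$ of them have $m/8$ or more entries below $\eta\ell$. To see this, choose $\lceil m/8\rceil$ such entries and their values, and count the rest by their sum. Since $|H|\le Cm$, these codes carry at most half of $z(r')$ when $\eta$ is a small constant.

Every other code has at least $m/4$ indices $i>m/2$ with $\eta\ell\le G_i\le m/8$. Subtracting an integer $h\le\eta\ell$ from one such entry gives $z(r')\le8e^{C_1}z(r'-h)$. Iteration yields $z(r')\le Ce^{C(r'-r)/\ell}z(r)$.

*Case 3: $r'>2r$.* The same counts and $|H|\le Cm$ give $z(r')/z(r)\le(Cr'/r)^m\le e^{C(r'-r)/\ell}$.

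Now choose $\alpha_-$ small and $\alpha_+$ large. $\Box$

### B.2 Proof of Lemma 3.3

We use only that $\log\Phi$ has slopes in $[-\alpha_+/\ell,-\alpha_-/\ell]$. The proof therefore covers $\mu$ as well.

*Near the bottom.* Fix the relative order of the alternatives other than $j$, and let $W'_k$ be the weight of the lowest $k$ of them. Moving $j$ from $k_1$ up to $k_2\le\ell$ multiplies $e^H$ by
$$\prod_{k=k_1}^{k_2-1}\frac{W'_{k-1}+w_j}{W'_k}=\frac{W'_{k_1-1}+w_j}{W'_{k_2-1}}\prod_{k=k_1}^{k_2-2}\Big(1+\frac{w_j}{W'_k}\Big)\ge c\Big(\frac{k_1}{k_2}\Big)^{1-e^{-\sqrt d}}.$$
It multiplies $\Phi e^{tV}$ by at least $c(k_1/k_2)^{C|t|}$. For small $|t|$, it follows that
$$Q(\pi(j)=k_1)\le C(k_2/k_1)^{1-c}\,Q(\pi(j)=k_2).$$
Average over $k_2\in[\ell/2,\ell]$ and sum over $k_1\le h\le\ell/2$. We get
$$Q(\pi(j)\le h)\le C(h/\ell)^c\,Q(\ell/2\le\pi(j)\le\ell),\tag{16}$$
which proves the second assertion.

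*Displacements.* Put $\ell'=\lceil\ell\rceil$ and assume $h\ge3\ell'$. Let $T_-$ be the $\ell'$-th smallest element of $\pi(\{j,\dots,m\})$. Let $T_+$ be the $\ell'$-th largest element of $\pi(\{1,\dots,j\})$. If either set has fewer than $2\ell'$ elements, the corresponding displacement is impossible.

Condition on all $B_i$ with $i\ne j$. Compare a value $B_j=g\ge2\ell'$ with the $\ell'$ values in $[\ell',2\ell')$. The old position is at most $j+g\le J(1+g/\ell)$, and each new position is at least $T_-$. By (15), the conditional probability of $B_j=g$ is at most
$$\frac C\ell\,e^{-\alpha_-g/\ell}\,(1+g/\ell)^{C_2}\,(J/T_-)^{C_2}.$$
Summing over $g\ge h$ gives
$$Q(\pi(j)\ge j+h)\le Ce^{-ch/\ell}\langle(J/T_-)^{C_2}\rangle.\tag{17}$$

For downward displacements we may assume $h<j$. By (16),
$$Q(\pi(j)\le j-h)\le C\,Q(G_j\ge h-\ell,\ \pi(j)\ge\ell/2).$$
If $G_j=g$ and $\pi(j)\ge\ell/2$, then $\pi(j)\ge j/(1+2g/\ell)$. The same comparison, now using $G_j$, gives
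$$Q(\pi(j)\le j-h)\le Ce^{-ch/\ell}\langle(T_+/j)^{C_2}\rangle.\tag{18}$$

It remains to bound the two moments. First insert the trivial bound $T_-\ge\ell$ into (17), for every index $i\le j$. If $T_+\ge j+h$, at least $\ell$ of these indices have risen by $h$ or more. For $h\ge j\ge\ell$, Markov's inequality gives
$$Q(T_+\ge j+h)\le C(j/\ell)^{C_2+1}e^{-ch/\ell}\le Ce^{-c'h/j}.$$
The moment in (18) is therefore bounded, which proves the downward estimate.

Summing the downward estimate over $i\ge j$ and using Markov's inequality gives $Q(T_-\le j/2)\le Ce^{-cj/\ell}$. Together with $T_-\ge\ell$, this bounds the moment in (17). $\Box$

## C Missing proofs for the exact bias

### C.1 Proof of Lemma 4.2

On each side of $a$ we have $U\,dy=|dU|$. Hence
$$\lambda(\omega)=\frac{\int_{u_0}^1e^{-\theta s}ds}{\int_{u_0}^1e^{-\theta s}ds+\int_{u_1}^1e^{-\theta s}ds}.$$
As $\theta\to\infty$, we have $\omega\sim e^{-\theta u_1}/(\theta u_1)$. Thus $\lambda\sim e^{-\theta(u_0-u_1)}\sim p(\omega)$, and continuity gives $\lambda\asymp p$. The bound on the mass between $a$ and $x$ holds because $U\asymp1$ and $e^{-\theta U}$ increases with $|y-a|$. This proves part 1.

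Part 2 holds because $U$ has its unique minimum on $[0,1]$ at $1$, and its unique minimum on $[0,a]$ at $0$.

For part 3, let $\bar U=\nu^\omega(U)$. Then
$$\Sigma=\mathrm{Cov}\big(U(U-\bar U),\mathbf 1[y<a]\big)=\tfrac12\,\mathrm{Cov}\big(U(U-\bar U),\mathbf 1[U>u_0]\big).$$
This is positive if $s\mapsto s(s-\bar U)$ is strictly increasing on $[u_1,1]$, which holds when $\bar U\le2u_1$.

The mean $\bar U$ is largest at $\theta=0$. There $U$ is a mixture of the uniform laws on $[u_1,1]$ and $[u_0,1]$, and the second has weight at most $a/(1-u_1)$. Since $1+a\le e^a<3u_1$,
$$\bar U\le(1+u_1+a)/2<2u_1.$$
So $\Sigma>0$ on $(0,1]$. Finally, parts 1 and 2 give $\Sigma/p\to u_0(u_0-u_1)>0$ as $\omega\to0$. Continuity completes the proof. $\Box$

### C.2 Proof of Lemma 4.4

Fix $K\ge1$. For $k\le K\ell$, Minkowski's inequality, (4) and Lemma 4.2(2) give
$$\big(\mathbb E\langle\Delta_k[w]^2\rangle\big)^{1/2}\le1+C\sum_j\nu_j\big((w-u_1)^2\big)^{1/2}e^{-c|j-k|/\ell}=o(\ell).$$
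The term $1$ accounts for a frozen pair.

For $k>K\ell$, put $\tilde w_j=w_j-\nu_k(w)$ and $F_j=\chi_{jk}\sum_{i\ne j}\tilde w_i\chi_{ik}$. Then
$$\Delta_k[w]^2\le N_k+\sum_j\tilde w_jF_j.$$
The function $F_j$ does not involve $y_j$, and (4) gives $\|F_j\|_2\le C\ell e^{-c|j-k|/\ell}$. Split $\mathbb E[\tilde w_j\langle F_j\rangle]$ into a product of means and a covariance, as in (10). By (7) and Lemma 3.4, it is at most $C(\ell^2/k)e^{-c|j-k|/\ell}$. A frozen index contributes $O(\ell)$.

The total is $O(\ell^2/K+\ell)$. Let $K\to\infty$. $\Box$

### C.3 Proof of Lemma 4.5

*Step 1: $Q$ is close to $\mu$ in entropy.* Consider the $k$-th summand of $H$. For $k\le K\ell$, its absolute value is at most $C\min\{1,|\Delta_k[w]|/k\}$. By Lemma 4.4, these cuts contribute $o(\ell)$ to $\mathbb E\langle H\rangle$.

For $k>K\ell$, the summand equals
$$-\Delta_k[w]/\bar W_k+O(N_k^2/k^2)+O(|W_k(\mathrm{id})-\bar W_k|/k).$$
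By (4) and (12), these cuts contribute $O(\ell/K+\sqrt m)$. Together with Proposition 3.5 and $t\to0$, this gives $\mathbb E\langle H+tV\rangle=o(\ell)$.

The same argument gives $\mathbb E\,\mu(H+tV)=o(\ell)$. Indeed, $\mu$ satisfies (4) and does not depend on the environment, so all the estimates just used also hold for it.

The function $\log\Phi(r')+(r'-r)/\ell$ lies between $-C|r'-r|/\ell$ and $0$. Under $\mu$, the inversion number has mean $r$ and variance $O(m\ell^2)$. Applying Jensen's inequality to the normalizing constant of $dQ/d\mu$ gives
$$\mathrm{KL}(Q\|\mu)\le\langle H+tV\rangle-\mu(H+tV)+C\sqrt m.$$
Therefore $\mathbb E\,\mathrm{KL}(Q\|\mu)=o(\ell)$.

This has two consequences. First, the $G_j$ are independent under $\mu$, so the sum of their marginal relative entropies is at most $\mathrm{KL}(Q\|\mu)$. By Pinsker's inequality, outside a set $\mathcal E$ of $o(\ell)$ indices, the expected total variation distance between the two laws of $G_j$ tends to zero uniformly.

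Second, every event $\Omega$ satisfies
$$Q(\Omega)\le\frac{\mathrm{KL}(Q\|\mu)+\log2}{\log(1/\mu(\Omega))}.$$
So $\mu(\Omega)\le2e^{-c\ell}$ implies $\mathbb EQ(\Omega)\to0$.

*Step 2: $G_j$ nearly determines $\pi(j)$.* Let $q=e^{-1/\ell}$ and $j\ge\eta\ell$. For $i\ge j$, let $X_i$ be the position of $j$ among the alternatives $1,\dots,i$. Then $X_j=j-G_j$ and $X_m=\pi(j)$.

Under $\mu$, given the past and $X_{i-1}=X$, the position increases by one with probability
$$\frac{q^{i-X}-q^i}{1-q^i}\le q^{i-X},$$
and otherwise stays fixed. Direct calculation shows that
$$\mathcal M_i=\frac{1-q^{X_i}}{1-q^{i+1}}$$
is a martingale. Its increments are at most $C_\eta q^{X_j}/\ell$ in absolute value. Its conditional variances sum to at most
$$C_\eta\sum_{i>j}q^{X_j+i}/\ell^2\le C_\eta q^{2X_j}/\ell.$$

Freedman's inequality [13] states that a martingale with increments bounded by $R$ and total conditional variance at most $\sigma^2$ deviates by $h$ with probability at most $2\exp(-h^2/(2\sigma^2+2Rh))$. For each fixed $\delta>0$, it gives
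$$\mu\big(|\mathcal M_m-\mathcal M_j|>\delta q^{X_j}\big)\le2e^{-c_{\delta,\eta}\ell}.$$
By Step 1, this event also has vanishing expected $Q$-probability.

Now let $j\notin\mathcal E$, $j/\ell\to s\in(0,\infty]$ and $(m-j)/\ell\to\infty$. By Step 1, $G_j/\ell$ converges in law to a standard exponential variable conditioned to be at most $s$. Dividing $1-\mathcal M_m$ and $1-\mathcal M_j$ by $q^j$ shows that, in probability,
$$e^{-(\pi(j)-j)/\ell}=\frac{e^{G_j/\ell}-1}{1-e^{-s}}+o(1).$$

For $s=\infty$, the limit of $(\pi(j)-j)/\ell$ is standard logistic. For finite $s$, the limiting probability of $\pi(j)/\ell\le\sigma$ is
$$\frac{\big(1+(e^s-1)e^{-\sigma}\big)^{-1}-e^{-s}}{1-e^{-s}}=\frac{e^\sigma-1}{e^s+e^\sigma-1}.\qquad\Box$$
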